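# A SHORT EXTREMAL PROOF OF THE LATTICE DECOMPOSITION THEOREM FOR MULTIVARIATE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A real function of finitely many real variables can often be written in several ways as a sum of functions of subsets of the variables. Lin showed that two such decompositions can be combined into one on the pairwise intersections of the subsets, and hence that the function has an optimal decomposition in the given coordinates. We prove both statements, with no regularity assumptions, by choosing a decomposition with as few large terms as possible and making one substitution in it. The substitution is known. The extremal choice removes the iteration or inclusion–exclusion used in the earlier proofs we compare with.

## 1. INTRODUCTION

The dependencies in a strictly positive density can be described by the sets of variables on which it factors, or equivalently by the additive decompositions of its logarithm. Motivated by source models for ICA, Lin [1] asked whether one such description is better than all the others. His main results, Theorem 5.4 and Corollary 5.6 of [1], show that in a fixed coordinate system there is one. His proof resolves antichains into meet irreducibles and combines alternating sums over hypercubes.

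Shorter proofs are known. One expands the function into interaction components indexed by all subsets of the variables, as in Lauritzen [2, Appendix B] for finite state spaces and in Kuo, Sloan, Wasilkowski and Woźniakowski [3] for general commuting projections. Sergeant-Perthuis [4] gave a direct induction on the number of terms, and Arditti, Como and Fagnani [5] gave a related iteration. The optimal decomposition also appears in Chan and Yeung [6] and in Gevaert and Saeys [7].

The closest work to ours is [4, Lemma 1 and Theorem 1] and [5, Lemma 1]. Both fix the variables outside one term and then regroup, and we take this step from them. They repeat the step to combine two given decompositions, and obtain the optimal one afterwards. We proceed in the opposite direction. We select the optimal decomposition at the outset by counting terms, and one application of the step verifies that it is optimal. The theorem on two decompositions follows at once.

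Sections two and three fix the notation. Section four contains the whole proof and uses no outside result. Section five gives an example and some extensions, and section six compares the proof with its predecessors.

## 2. ADDITIVE DECOMPOSITIONS

Let $S=\{x_1,\dots,x_n\}$ be a set of real variables. For $a\subseteq S$, a map $g:\mathbb R^n\to\mathbb R$ is a *function of $a$* if its value depends only on the variables in $a$. The functions of the empty set are the constants.

**Definition 2.1** *For a family $A$ of subsets of $S$, let $\mathcal F_A$ be the set of all sums*

$$f=\sum_{a\in A}\alpha_a ,$$

*where each $\alpha_a$ is a function of $a$. An empty sum is zero.*

The terms are otherwise arbitrary. Several terms attached to the same set can always be added into one.

## 3. ORDERING OF ANTICHAINS

An *antichain* is a family in which no member contains another.

**Definition 3.1** *For families $A$ and $B$, write $A\le B$ if every member of $A$ is contained in a member of $B$. Let $A\wedge B$ be the antichain of maximal members of $\{a\cap b: a\in A,\ b\in B\}$.*

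On antichains these are the partial order and the meet of [1]. A set lies in a member of $A$ and in a member of $B$ exactly when it lies in some $a\cap b$. Hence, for every family $C$,

$$C\le A\wedge B\quad\Longleftrightarrow\quad C\le A\ \text{ and }\ C\le B. \tag{1}$$

## 4. THE OPTIMAL DECOMPOSITION

**Theorem 4.1** *If $A\le B$, then $\mathcal F_A\subseteq\mathcal F_B$.*

**Proof.** Assign each term $\alpha_a$ to a member of $B$ containing $a$. ∎

The main theorem is the following.

**Theorem 4.2** (Lin) *Let $A$ and $B$ be antichains of subsets of $S$, and let $f:\mathbb R^n\to\mathbb R$. If $f\in\mathcal F_A$ and $f\in\mathcal F_B$, then $f\in\mathcal F_{A\wedge B}$.*

Among all families $C$ with $f\in\mathcal F_C$, choose one with as few members of size $n$ as possible, subject to that with as few of size $n-1$ as possible, and so on down to size $0$. Call such a family *economical* for $f$. One exists because $f\in\mathcal F_{\{S\}}$.

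**Lemma 4.3** *If $C$ is economical for $f$ and $f\in\mathcal F_B$, then $C\le B$.*

**Proof.** Write $f=\sum_{d\in C}\gamma_d=\sum_{b\in B}\beta_b$, and let $c\in C$. For any function $g$, let $g^c$ be $g$ with the variables outside $c$ set to zero. Since $\gamma_c^c=\gamma_c$,

$$f\;=\;f^c+(f-f^c)\;=\;\sum_{b\in B}\beta_b^c\;+\sum_{d\in C,\ d\ne c}(\gamma_d-\gamma_d^c). \tag{2}$$

Here $\beta_b^c$ is a function of $b\cap c$, and $\gamma_d-\gamma_d^c$ is a function of $d$. So $f$ still decomposes when $c$ is replaced in $C$ by the sets $b\cap c$. As $C$ is economical, these sets cannot all be smaller than $c$. Thus $c\subseteq b$ for some $b\in B$. ∎

**Proof of Theorem 4.2.** Let $C$ be economical for $f$. The lemma gives $C\le A$ and $C\le B$, so $C\le A\wedge B$ by (1). Theorem 4.1 gives $f\in\mathcal F_{A\wedge B}$. ∎

The same lemma gives the optimal decomposition directly.

**Corollary 4.4** (Lin) *For every $f:\mathbb R^n\to\mathbb R$ there is a unique antichain $A_0$ such that, for all antichains $A$,*

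$$f\in\mathcal F_A\quad\Longleftrightarrow\quad A\ge A_0 .$$

**Proof.** Take $A_0$ economical for $f$. It is an antichain, since a member contained in another could be dropped by Theorem 4.1. Lemma 4.3 and Theorem 4.1 give the two implications. Two antichains with this property lie below each other, and so are equal. ∎

## 5. EXAMPLE AND EXTENSIONS

To see (2) in three variables, suppose that

$$f(x,y,z)=\gamma_1(x,y)+\gamma_2(x,z)=\beta_1(x,y)+\beta_2(y,z).$$

With $c=\{x,z\}$, the identity reads

$$f(x,y,z)=\beta_1(x,0)+\beta_2(0,z)+\gamma_1(x,y)-\gamma_1(x,0).$$

The set $\{x,z\}$ has disappeared, so the first decomposition was not economical. When $f$ is the logarithm of a positive density, this is the familiar rule that $Y\perp Z\mid X$ and $X\perp Z\mid Y$ together imply $(X,Y)\perp Z$.

The proof uses only sums, differences and the substitution of constants. It therefore applies to functions from any finite product of nonempty sets to any abelian group, with a fixed point of the product in place of the origin. This generality is also noted in [5]. Taking the multiplicative group of positive reals gives the results for factorizations into strictly positive functions. The proof is also unchanged if $f$ and all terms are required to be continuous, or smooth, or polynomial.

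The results remain true if $f$ and all terms are real Borel functions and decompositions are required to hold only Lebesgue almost everywhere. In Lemma 4.3, use Fubini's theorem to choose the values of the variables outside $c$ so that $\sum_b\beta_b^c=\sum_d\gamma_d^c$ almost everywhere. The two ends of (2) then agree almost everywhere, and the rest is unchanged.

Positivity cannot simply be dropped from the product form, as a standard example shows. Let $u(s,t)$ be $1$ when $s$ and $t$ both lie in $[0,1)$ or both lie in $[1,2)$, and $0$ otherwise. The density

$$p(x,y,z)=\tfrac12u(x,y)u(x,z)=\tfrac12u(x,y)u(y,z)$$

factors in both of the ways above. It is not of the form $g(x,y)h(z)$, because it is positive at $(\frac12,\frac12,\frac12)$ and $(\frac32,\frac32,\frac32)$ but zero at $(\frac12,\frac12,\frac32)$.

## 6. DISCUSSION

The argument consists of one extremal choice and one identity. The earlier routes each need something further.

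- The proof in [1] needs the meet irreducible representation of an antichain and the hypercube identity.
- The interaction expansion [2, 3] defines $2^n$ components by alternating sums or operator products. One must show that they add up to $f$, that each depends on the right variables, and that the unwanted ones vanish.
- A compact variant expands $\prod_{a\in A}(I-P_a)f=0$, where $P_af=f^a$. We recall this device from the operator calculus of Hammersley and Clifford [8] and the Boolean sums of Gordon [9]. It needs the commutation of the $P_a$ and a signed expansion over the subfamilies of $A$.
- The induction in [4] first treats a one-member family. It then removes terms one by one, showing each time that the remainder decomposes along both the shortened family and the other family.
- The iteration in [5] creates unwanted terms on intersections of members of $A$, and follows them through successive rounds until they disappear.

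In Lemma 4.3 the step is taken once, and no remainder or invariant has to be followed. The lemma also gives optimality against all decompositions simultaneously, so the corollary needs no further pass through repeated meets. This is the sense in which the proof is simpler. The price is that it gives no closed formula for the terms, which the expansions do provide.

Neither the theorem nor the step behind (2) is new. Besides [4, 5], we recall that step from the proof outline in the Wikipedia article on the Hammersley–Clifford theorem, and extremal choices are of course a standard device. Our contribution is their combination in Lemma 4.3, which we have not seen elsewhere. We know the proof in [6] only through [4], which describes it as resting on the interaction expansion, and we have not examined the proof in [7].

All of the above concerns a fixed coordinate system. We do not address Lin's question about optimality under affine changes of coordinates.
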